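\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Donations and the Complexity of Clearing\\ in Funded Financial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the incentives of banks are related to the complexity of clearing a network of debts and credit default swaps (CDSs). We assume proportional payments and no default costs, and we consider \emph{funded} systems, in which every CDS debtor can honor all its contracts from its external assets. Clearing funded systems is PPAD-hard, and Papp and Wattenhofer have shown that a bank in such a system can profit from giving money to another bank.

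Our main result is that the first phenomenon cannot occur without the second. Given a funded system and an integer $K$, our randomized algorithm runs in expected time polynomial in the input size and $K$. It either clears the system exactly, or proves that under every rule for choosing among solutions, there is a state reachable by donations in which a further donation returns more than $K$ times its amount. Hence every funded system with a donation-proof clearing rule can be cleared in expected polynomial time. It even suffices that all returns are finite and that their geometric mean around every ring of banks is polynomially bounded.

Finally, we show two limits of this connection. A running time polynomial in $\log K$ would solve all P-matrix linear complementarity problems. With two payment priorities instead of proportional payments, clearing is PPAD-hard even for funded systems that have a donation-proof rule.
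\end{abstract}

\section{Introduction}

Banks are tied to each other by debts and by derivatives such as credit default swaps (CDSs), whose value depends on the default of a third bank. After a shock, a financial authority has to determine which banks default and how much each of them pays. This is the \emph{clearing problem}. It is easy in networks of debts, but it is PPAD-hard once CDSs are present.

CDSs also change the incentives of banks. Papp and Wattenhofer \cite{PW} discovered that the owners of a bank can gain by donating money to another bank: the gift changes the payments on some CDSs, and more comes back than was given. They also showed that two donors can be drawn into a dollar auction. An authority therefore has two concerns. It may be unable to compute the outcome, and the banks may be able to manipulate it.

In this paper we show that the first concern can only arise together with the second. We work with proportional payments and without default costs, and we assume that the system is \emph{funded}: each CDS debtor has enough external assets to honor all its contracts. All other banks may default, the CDSs may be speculative, and the topology is arbitrary. Both the PPAD-hard instances of \cite{IKV,DHK} and the profitable donations of \cite{PW} belong to this class.

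We begin by measuring how manipulable a system is. A \emph{clearing rule} selects a solution in every state that can be reached by donations. The \emph{return} of a donation is the resulting gain of the donor, divided by the amount given. We show that a rule with finite returns exists exactly if the payoffs are unambiguous in every state where each bank that could default has received something.

Our main contribution is a randomized algorithm that, given a funded system and an integer $K$, either clears the system or proves that every clearing rule allows a return above $K$ in some state. Its expected running time is polynomial in the input size and $K$. Thus if there is \emph{any} rule under which donations never pay, then the system can be cleared efficiently, although the algorithm is not told the rule. The algorithm also identifies the obstacle when it does not clear the system. It finds either a state with ambiguous payoffs, or a ring of banks whose returns from donating to their successors have geometric mean above $K$.

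The idea is to bail out all banks by random amounts, and then to withdraw the money gradually. Banks may default and recover many times along the way. However, the funds of a solvent bank do not affect anyone else, so each bank has a solvency threshold that does not depend on its own share of the bailout. A random share can only cross this threshold often if the threshold moves quickly, and a quickly moving threshold means a large return on some donation.

Finally, we discuss the limits of the result. Replacing $K$ by $\log K$ in the running time would settle a long-standing open problem on complementarity problems. Moreover, proportionality is essential: in the priority model of \cite{PW}, we construct PPAD-hard funded systems with a rule under which not even a coalition can profit from a donation. We leave open the case where CDS debtors may themselves default.

\section{Related Work}

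The clearing problem goes back to Eisenberg and Noe \cite{EN}, who solved it in polynomial time for networks of debts. Schuldenzucker, Seuken and Battiston added CDSs, and showed that solutions can be ambiguous \cite{SSB1} and PPAD-hard to approximate \cite{SSB2}. The hardness was sharpened in \cite{IKV,DHK,Certik}, and selecting a good solution is hard as well \cite{PW2}.

The positive results in these works restrict the contracts. They require an acyclic system, or \emph{covered} CDSs (whose creditor also holds a matching debt of the reference entity), or at least that no uncovered CDS lies on a dependency cycle \cite{SSB1}. The closest to our work is the exact polynomial algorithm of Ioannidis, de Keijzer and Ventre for covered CDSs with a well-capitalized central debtor \cite{IKV}. These systems are donation-proof, so they are a special case of our result, although our algorithm is slower and randomized.

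Profitable donations in networks with CDSs were introduced in \cite{PW}. That paper also observes that a solution is unaffected by the spare funds of a solvent bank, which is the starting point of our analysis. Later work studies debt forgiveness \cite{KKZ} and donations \cite{HHW} in networks of debts. We are not aware of an earlier result that derives the tractability of clearing from an incentive property.

Funded systems lead to linear complementarity problems (LCPs), and our withdrawal process is Lemke's algorithm \cite{Lemke,CPS}. LCPs with sufficient matrices can be solved in time polynomial in the input size and the so-called handicap \cite{KMNY}, and E.-Nagy and V\'egh recently extended this to the optimally rescaled handicap \cite{NV}. These are conditions on the whole matrix, whereas ours only concerns gains, and only in states that donations can reach. Results that derive uniqueness from Lipschitz continuity of the entire solution map \cite{MPS} are relatives of our Theorem~\ref{th:ambiguity}.

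We use several ideas from elsewhere. Bounding the number of pivots along a random ray is in the spirit of the shadow simplex analysis of Dadush and H\"ahnle \cite{DH}, and our threshold argument resembles the isolation lemma \cite{MVV}. Rescaling by means of cycle products appears in \cite{DHNV}, and learning a rescaling from failed runs appears in \cite{NV}.

\section{Financial system model}

\subsection{Contracts, assets and liabilities}

We use the model of \cite{SSB1} in the notation of \cite{PW}. A system $S$ has a set of banks $V$ with external assets $e_v\ge0$. A \emph{debt} of weight $c_{u,v}$ obliges $u$ to pay this amount to $v$. A \emph{CDS} of weight $c^w_{u,v}$ obliges $u$ to pay $c^w_{u,v}(1-r_w)$ to $v$, where $r_w\in[0,1]$ is the \emph{recovery rate} of a third bank $w$, the reference entity. Every reference entity has an outgoing debt. The input is rational, and by scaling we may assume that it is integral.

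Given $r$, the liabilities and assets of the banks are
\[
l_{u,v}=c_{u,v}+\sum_w c^w_{u,v}(1-r_w),\qquad l_u=\sum_v l_{u,v},\qquad a_v=e_v+\sum_u r_u\, l_{u,v}.
\]
The vector $r$ is a \emph{solution} if $r_v=1$ whenever $a_v\ge l_v$, and $r_v=a_v/l_v$ otherwise. The \emph{payoff} of $v$ is $q_v=\max(a_v-l_v,0)$. In a solution we have $q_v=a_v-r_vl_v$, so money is conserved:
\begin{equation}\label{eq:cons}
\sum_{v\in V}q_v=\sum_{v\in V}e_v .
\end{equation}
Payments are proportional, as above, everywhere except in Section~\ref{sec:prio}.

\subsection{Funded systems}

A bank is \emph{safe} if its external assets are at least the total weight of its outgoing contracts, and \emph{fragile} otherwise. The system is \emph{funded} if every CDS debtor is safe. Let $N$ be the set of fragile banks, and let $n=|N|$. Safe banks always pay in full, and in a funded system $l_v$ is a positive constant for each $v\in N$.

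A \emph{state} is a vector $y\in\R^N_{\ge0}$ of donations, and $S_y$ is the system with external assets $e+y$. We ignore donations to safe banks, since they change no payment. We write $y>0$ if all coordinates are positive. The set $N$ always refers to the original system $S$.

We describe a solution by the vector $x=(1-r_v)_{v\in N}$. For $u,v\in N$, let $C_{vu}=\sum_s c^u_{s,v}$ be the protection that $v$ holds on $u$, and define
\[
b_v=e_v+\sum_{u\in V}c_{u,v}-l_v,\qquad A_{vv}=l_v,\qquad A_{vu}=C_{vu}-c_{u,v}\quad(u\ne v).
\]
Then $a_v-r_vl_v=(b+y+Ax)_v$ in $S_y$. Hence $x$ is a solution of $S_y$ exactly if $x\le\one$ and
\begin{equation}\label{eq:lcp}
q=b+y+Ax,\qquad x\ge0,\qquad q\ge0,\qquad x_vq_v=0\ \text{ for all }v\in N.
\end{equation}
Here $q$ contains the payoffs of the fragile banks. The payoffs of safe banks are affine functions of $x$. Note that limits of solutions are solutions, and that $q_v\ge y_v-l_v$ in every solution.

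\begin{lemma}\label{lem:box}
If $S$ is funded and $y>0$, then \eqref{eq:lcp} already implies $x\le\one$.
\end{lemma}

\begin{proof}
Suppose that $U=\{v: r_v<0\}$ is nonempty, where $r=\one-x$. Each $v\in U$ has $q_v=0$, and therefore $r_vl_v=a_v\ge y_v+\sum_{u\in U}r_uc_{u,v}$. Summing over $U$ gives $\sum_U r_vl_v\ge\sum_U y_v+\sum_U r_ul_u$, a contradiction.
\end{proof}

\section{The return on a donation}

Since $S_y$ may have several solutions, the effect of a donation depends on how the authority chooses among them. A \emph{clearing rule} assigns a solution of $S_y$ to every state $y$. We denote the resulting payoffs by $Q_v(y)$. The \emph{return} of $v\in V$ on donations to $u\in N$ is
\[
\rho(v,u)=\sup_{y\ge0,\ \epsilon>0}\ \frac{Q_v(y+\epsilon\one_u)-Q_v(y)}{\epsilon}\ \in[0,\infty],
\]
where $\one_u$ is the unit vector of $u$. As in \cite{PW}, the money comes from the owners of $v$, so a donation is profitable if this ratio exceeds $1$. The case $u=v$ is an investment in one's own bank. The rule is \emph{donation-proof} if all returns are at most $1$.

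A \emph{ring} is a cyclic sequence $v_1,\dots,v_j$ of $j\ge2$ distinct fragile banks. If all returns are finite, the \emph{mean return} of the ring is the geometric mean of the values $\rho(v_i,v_{i+1})$, with $v_{j+1}=v_1$.

In a network of debts, choosing the greatest solution is donation-proof: a donation lowers no payoff \cite{EN}, so by \eqref{eq:cons} nobody gains more than was given. The same holds for funded systems with covered CDSs, i.e.\ with $C_{vu}\le c_{u,v}$ for all $u,v\in V$, since such a CDS merely hands a part of a debt to a safe bank for a fixed price.

Donation-proof systems can also be far from covered. Take $n$ banks without external assets, each with a debt of $1$ to a sink $o$. Each bank $v$ holds a CDS of weight $\delta$ on every other one of these banks, written by a safe bank $s_v$ (Figure~\ref{fig:example}). For $\delta=\frac12$, the matrix $A$ is positive definite, so every state has one solution. If $d$ banks are in default, then a small donation $\epsilon$ to one of them lowers $\sum_v x_v$ by $2\epsilon/(d+1)$, and raises $x_v$ by this amount for each other defaulting bank. Thus no bank gains more than $2\epsilon/(d+1)\le\epsilon$. The system is donation-proof, even though none of its CDSs is covered and the protection on each bank is $(n-1)/2$ times its debt.

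\begin{figure}
\centering
\begin{tikzpicture}[bank/.style={circle,draw,fill=white,minimum size=7mm,inner sep=0pt}]
\node[bank] (su) at (0,0.9) {$s_u$};
\node[bank] (sv) at (0,-0.9) {$s_v$};
\node[bank] (u) at (3,0.9) {$u$};
\node[bank] (v) at (3,-0.9) {$v$};
\node[bank] (o) at (5.3,0) {$o$};
\draw[very thick,brown,-latex] (su) -- node[above,black] {$\delta$} (u);
\draw[very thick,brown,-latex] (sv) -- node[below,black] {$\delta$} (v);
\draw[very thick,brown,densely dotted] (1.5,0.9) -- (v);
\draw[very thick,brown,densely dotted] (1.5,-0.9) -- (u);
\draw[very thick,blue,-latex] (u) -- node[above,black] {$1$} (o);
\draw[very thick,blue,-latex] (v) -- node[below,black] {$1$} (o);
\end{tikzpicture}
\caption{The example for $n=2$. Debts are blue, CDSs are brown, and dotted lines lead to reference entities.}
\label{fig:example}
\end{figure}

For $n=2$ and $\delta=1$, the same network is the core of the dollar auction in \cite{PW}. Every state with $0<y_u=y_v<1$ then has many solutions, and the payoffs of $s_u$ and $s_v$ jump there. In general, we call a state $y$ \emph{ambiguous} if $y>0$ and $S_y$ has two solutions with different payoffs. One might hope that an authority could avoid jumps by always choosing from a well-behaved branch of solutions. We first show that this is impossible.

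\begin{theorem}\label{th:ambiguity}
A funded system has a clearing rule with finite returns if and only if it has no ambiguous state.
\end{theorem}

We use the degree theory of upper semicontinuous maps from a ball in $\R^n$ to nonempty compact convex subsets of $\R^n$, whose values on the boundary avoid $0$ \cite{Granas,Ma}. The degree is invariant under homotopies in this class, it is odd for odd maps (Borsuk's theorem), and if it is nonzero, then some value contains $0$.

\begin{proof}
Assume first that no state is ambiguous. On $Y=\{y>0\}$, the payoffs are then a locally bounded function $Q(y)$ with a closed graph, so they are continuous. Prescribing for each $v$ which of $x_v$ and $q_v$ vanishes covers the graph by finitely many convex sets. Hence $Q$ has finitely many affine pieces, and it is Lipschitz. For $y$ on the boundary of $Y$, choose a limit of solutions from $Y$. This gives a rule with finite returns.

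Now assume that a rule has all returns at most $\rho<\infty$. A donation of $\epsilon$ raises no payoff by more than $\rho\epsilon$, so by \eqref{eq:cons} it lowers none by more than $|V|\rho\epsilon$. Thus $Q$ is continuous.

We encode a state $y\in Y$ together with a solution $x$ by the vector $z=q-x$. Then $q=z^+$, $x=z^-$ and $y=\Phi(z):=z^+-Az^--b$. By Lemma~\ref{lem:box}, the set of all these vectors is the open set $W=\Phi^{-1}(Y)\subseteq\R^N$. Let $F(y)$ consist of those $z\in\Phi^{-1}(y)$ that give all banks the payoffs $Q(y)$. We need to show that $F(Y)=W$. Since $Q$ is continuous, $F(Y)$ is closed in $W$. It remains to see that $F(Y)$ is open and that $W$ is connected.

\emph{$F(Y)$ is open.} Once the payoffs are fixed, the conditions on $x$ are linear. Hence the values of $F$ are nonempty, compact and convex. They are also pairwise disjoint, and $F$ is upper semicontinuous, being locally bounded with a closed graph. Let $z_0\in F(y_0)$, and take a closed ball $B$ around $0$ with $y_0+B\subset Y$. For $\lambda\in[0,1]$, the map
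\[
h\ \mapsto\ F\Big(y_0+\frac{h}{1+\lambda}\Big)-F\Big(y_0-\frac{\lambda h}{1+\lambda}\Big),\qquad h\in B,
\]
avoids $0$ on $\partial B$, and it is odd for $\lambda=1$. So $h\mapsto F(y_0+h)-F(y_0)$ has odd degree. Now shrink $F(y_0)$ linearly to $z_0$, and then move $z_0$ to any $z$ that is closer to it than the compact set $F(y_0+\partial B)$ is. No zero appears on $\partial B$, and therefore $z\in F(y_0+B)$.

\emph{$W$ is connected.} Let $x$ solve $S_y$ with $y>0$. For $\theta\ge0$, delete all CDSs and give each $v\in N$ the external assets $e_v+y_v+(Cx)_v+\theta>0$. This network of debts has a unique solution $x(\theta)$, which is continuous and nonincreasing in $\theta$ \cite{EN}. We have $x(0)=x$, and $x(\theta)=0$ for large $\theta$. Moreover, $x(\theta)$ is a solution of the original system in the state
\[
y+\theta\one+C\,(x-x(\theta))>0 .
\]
Hence every point of $W$ is joined within $W$ to the convex set of its points with $x=0$.
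\end{proof}

This allows us to certify large returns without knowing the rule. A \emph{witness of yield $g$} for a pair $(v,u)$ consists of a state $y>0$, an amount $\epsilon>0$, and solutions of $S_y$ and $S_{y+\epsilon\one_u}$, where the payoff of $v$ in the second exceeds that in the first by $g\epsilon$. By Theorem~\ref{th:ambiguity}, such a witness shows that $\rho(v,u)\ge g$ under every rule with finite returns.

\section{Clearing the system or finding a manipulation}

We now turn to our main result.

\begin{theorem}\label{th:main}
There is a randomized algorithm that, given a funded system $S$ and an integer $K\ge1$, runs in expected time polynomial in $K$ and the size of $S$, and outputs one of the following:
\begin{enumerate}
\item[(i)] an exact solution of $S$;
\item[(ii)] an ambiguous state, with two solutions that have different payoffs;
\item[(iii)] a ring $v_1,\dots,v_j$ with a witness of positive yield for each pair $(v_i,v_{i+1})$, such that the geometric mean of the yields exceeds $K$.
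\end{enumerate}
In cases (ii) and (iii), every clearing rule for $S$ has a return larger than $K$.
\end{theorem}

The last sentence follows from Theorem~\ref{th:ambiguity}. Note that the witnesses in (iii) may use different states. The output is always correct, and it can be checked in polynomial time.

\begin{corollary}\label{cor:main}
Suppose that a funded system has a clearing rule with finite returns under which every ring has mean return at most $K^*$, where $K^*\ge1$. Then the system can be cleared in expected time polynomial in its size and $K^*$, without knowing the rule or $K^*$. In particular, funded systems with a donation-proof rule can be cleared in expected polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $K=1,2,4,\dots$ until a solution is found. Case (ii) never occurs, and case (iii) does not occur once $K\ge K^*$.
\end{proof}

The corollary allows individual returns to be exponentially large. For example, if the off-diagonal entries of $A$ form an acyclic graph, then solutions are unique and every ring has mean return $0$.

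In the rest of the section we prove Theorem~\ref{th:main}. Let $\Delta\ge1$ bound the absolute values of all minors of $A$. By Hadamard's inequality, we can take $\Delta$ with polynomially many bits. Let $L=n+\lceil\log_2(K\Delta)\rceil$. Until Section~\ref{sec:weights}, we also fix a positive weight $\alpha_v$ for each $v\in N$.

\subsection{Withdrawing a bailout}

To clear $S_p$ for a state $p\ge0$, we choose each $\xi_v$ independently and uniformly from $[\alpha_v,2\alpha_v]$, and consider
\[
\Gamma=\{(t,x):\ t>0,\ x\text{ is a solution of }S_{p+t\xi}\}.
\]
For now, we allow random real numbers. With probability $1$, the vector $\xi$ lies in no proper subspace spanned by some columns of the matrix $(b+p,\,I,\,A)$, and we assume this from now on. The next lemma is the standard description of Lemke's algorithm \cite{Lemke,CPS}.

\begin{lemma}\label{lem:path}
$\Gamma$ is a disjoint union of simple polygonal curves. In the interior of an edge, the default set $D=\{u:x_u>0\}$ is constant and equals $\{u:q_u=0\}$, and different edges have different default sets. At a vertex, exactly one bank $v$ has $x_v=q_v=0$; on one of the two adjacent edges $q_v>0$, and on the other $x_v>0$. The curve that starts with $x=0$ and large $t$ ends at $t=0$ in a solution of $S_p$. It can be followed with one pivot step per edge.
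\end{lemma}

\begin{proof}
At a point of $\Gamma$ we have $t\xi=q-Ax-(b+p)$. Hence $b+p$ and the columns of the positive variables among $x,q$ span $\R^N$, and so do $\xi$ and these columns. Thus either $n$ of these variables are positive and $\Gamma$ is locally a line, or $n-1$ are positive and form a basis together with $t$. In the latter case, each of $x_v$ and $q_v$ can enter the basis, which gives the two edges. The interior points with a given default set form a convex set, so they lie on a single edge. Finally, $x$ is bounded by Lemma~\ref{lem:box}, and $x=0$ is the only solution for large $t$. So there is no second unbounded edge, and the curve must end at $t=0$.
\end{proof}

While following the curve, we call a vertex a \emph{default of $v$} if we arrive on the edge with $q_v>0$, and a \emph{recovery of $v$} otherwise. For each bank these alternate, starting with a default. A \emph{run} on $p$ draws $\xi$ and follows the curve until it reaches $t=0$ or has met $T$ defaults, where $T$ is fixed below. A run therefore visits at most $2T$ vertices.

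A run is \emph{regular} if $t$ never increases, and $q$ is constant on every edge on which $t$ is constant.

\begin{lemma}\label{lem:irregular}
From a run that is not regular, we can read off an ambiguous state.
\end{lemma}

\begin{proof}
If $q$ changes while $t$ is constant, this is immediate. Otherwise, take the first edge on which $t$ increases, and the last earlier edge on which it decreases. The interiors of both edges contain a common value of $t$, slightly above the turning value. The two edges have different default sets, so the corresponding payoff vectors have different zero sets.
\end{proof}

Consider a default of $v$ in a regular run, and let $D$ be the default set of the edge leading to it. Since $q_v$ changes on this edge, $t$ strictly decreases on it. The submatrix $A_{DD}$ is then nonsingular, because a kernel vector would give a direction within the edge along which $t$ is constant. Let $(G_{vu})_{u\in D}=-A_{vD}A_{DD}^{-1}$. Solving $q_D=0$ for $x_D$ shows that on the edge,
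\begin{equation}\label{eq:edge}
q_v=\beta+\sigma t,\qquad\text{where}\quad \beta=(b+p)_v+\sum_{u\in D}G_{vu}(b+p)_u,\quad \sigma=\xi_v+\sum_{u\in D}G_{vu}\xi_u .
\end{equation}
We have $\sigma>0$, and the default happens at time $t=-\beta/\sigma$.

The numbers $G_{vu}$ are yields. Indeed, at an interior point of the edge, a sufficiently small donation $\epsilon$ to $u\in D$ admits a solution with the same default set, in which $q_v$ has grown by $G_{vu}\epsilon$. This is a witness for $(v,u)$. By Cramer's rule, $G_{vu}$ is up to sign a minor of $A$ divided by $\det A_{DD}$.

We call the default \emph{steep} if $G_{vu}\alpha_u>2K\alpha_v$ for some $u\in D$. A run is \emph{calm} if it is regular and has no steep default. At every default of $v$ in a calm run,
\begin{equation}\label{eq:sigma}
0<\sigma\le 2\alpha_v+(n-1)\cdot 4K\alpha_v\le 4nK\alpha_v .
\end{equation}

\subsection{Counting the defaults}

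An \emph{attempt} on a state consists of $k$ independent runs, where $k$ is also fixed below. It returns the solution of the first run that reaches $t=0$, if there is one.

Suppose that $v$ defaults in the state $y=p+t\xi$. Since $q_v=0$, we have $y_v\le l_v$. The \emph{test state} $y'$ of this default is obtained from $y$ by raising $y_v$ to $l_v+1$. Since $x_v=0$, the current solution is also a solution of $S_{y'}$, and there it gives $v$ the payoff $l_v+1-y_v$. We say that the default is \emph{confirmed} if a fresh attempt on $y'$ returns a solution that gives $v$ this same payoff. If the attempt returns a solution with another payoff, then $y'$ is ambiguous.

For a given $t$, the test state contains no information about $\xi_v$, and yet the attempt has to reproduce $y_v=p_v+t\xi_v$ exactly. The following lemma shows that this cannot happen often. It makes no assumption on the solutions of the system.

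\begin{lemma}\label{lem:count}
For a run on any state $p$, let $X$ be the number of confirmed defaults if the run is calm, and $0$ otherwise. Then $\mathbb E[X]\le c\,n^3KL^2$ for an absolute constant $c$, regardless of $\alpha$, $k$ and $T$.
\end{lemma}

\begin{proof}
Fix a bank $v$ and all $\xi_u$ with $u\ne v$, so that only $\xi_v$ and the attempts are random. For each set $D\not\ni v$ with $A_{DD}$ nonsingular, both $\beta$ and $\gamma:=\sigma-\xi_v$ in \eqref{eq:edge} are now constants. Each $D$ gives at most one default of $v$, and the probability that $0<\sigma<2^{-n}\alpha_v$ for this $D$ is at most $2^{-n}$. The defaults with such a small $\sigma$ thus contribute at most $1$ to the expectation, and we disregard them.

\emph{The remaining defaults occur on few time scales.} We have $\beta\det A_{DD}=z\cdot(b+p)$ for an integer vector $z$ with $\|z\|_\infty\le\Delta$. Among the nonzero numbers $|z\cdot(b+p)|$ for all such $z$, pick the largest, then the largest that is at most half of it, and so on. Suppose that this picks $j$ vectors. Their $2^j$ subset sums are distinct, because their products with $b+p$ are. Hence $2^j\le(2j\Delta+1)^n$, and so $j=O(nL)$. (This is a version of a lemma of Goemans, see \cite{Radzik}.) All these numbers therefore lie in $O(nL)$ intervals of the form $[a,2a]$. A default has
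\[
t=\frac{|z\cdot(b+p)|}{\sigma\,|\det A_{DD}|},
\]
and by \eqref{eq:sigma} the denominator lies in $[2^{-n}\alpha_v,\,4nK\Delta\alpha_v]$. So there is a set $\mathcal T$ of times, not depending on $\xi_v$, which contains the times of all remaining defaults of $v$ and satisfies $\int_{\mathcal T}dt/t=O(nL^2)$.

\emph{Each time can confirm only one value of $\xi_v$.} Let $E$ be the set of pairs $(\theta,t)$ such that the run with $\xi_v=\theta$ is calm and has one of these defaults at time $t$. In a regular run, different defaults have different times, so $E$ counts each of them once. Let $\pi(\theta,t)$ be the probability that the default is confirmed. The test state depends on $t$ but not on $\theta$, while the required payoff $l_v+1-p_v-t\theta$ is different for each $\theta$. Hence for every $t$,
\[
\sum_{\theta:\,(\theta,t)\in E}\pi(\theta,t)\le1 .
\]
The set $E$ lies on the finitely many curves $\theta=-\beta/t-\gamma$, one for each $D$. Along such a curve we have $|d\theta|=(|\beta|/t)\,dt/t=\sigma\,dt/t$. Split $E$ into disjoint parts that lie on one curve each, and change variables in each part. By \eqref{eq:sigma}, the expected number of confirmed defaults in $E$ is
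\[
\frac1{\alpha_v}\int\sum_{t:\,(\theta,t)\in E}\pi(\theta,t)\,d\theta\ \le\ 4nK\int_{\mathcal T}\ \sum_{\theta:\,(\theta,t)\in E}\pi(\theta,t)\,\frac{dt}t\ =\ O(n^2KL^2).
\]
Summing over all $v$ completes the proof.
\end{proof}

\subsection{Turning long runs into certificates}

Let $T=\lceil 2c\,n^3KL^2\rceil$, and let $k$ be the smallest positive integer with $2^k\ge4(1+nkT)$. By Lemma~\ref{lem:count}, a long run is unlikely to be calm with all its defaults confirmed. It may still happen that we cannot clear one of the test states. In that case we abandon the current state and continue the search from the test state, where fewer banks can default. This gives the following procedure.

\medskip
\noindent\textsc{Solve}$(p)$:
\begin{enumerate}
\item Make an attempt on $p$. If it finds a solution, return this solution to the caller.
\item If one of the $k$ runs is not calm, stop the whole computation, and output an ambiguous state or a steep default.
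\item For each default of each run, call \textsc{Solve} on its test state. If the returned solution does not confirm the default, stop the whole computation and output this ambiguous state.
\item Stop the whole computation and report failure.
\end{enumerate}

\begin{lemma}\label{lem:solve}
For rational weights $\alpha$, \textup{\textsc{Solve}}$(0)$ can be implemented with random bits, in time polynomial in $K$ and the sizes of $S$ and $\alpha$. With probability at least $\frac12$, it outputs a solution of $S$, an ambiguous state, or a steep default. Otherwise it reports failure.
\end{lemma}

\begin{proof}
We first keep the random real numbers. A bank with $p_v>l_v$ never defaults, and each test state has more such banks than the state it came from. Hence a call at depth $n$ returns in Step 1. A call that gets past Step 1 never returns to its caller, so at most one call at each depth does so. There are thus at most $1+nkT$ calls in total.

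A call only reaches Step 4 if each of its $k$ runs is calm and has $T$ confirmed defaults. The $k$ runs, each taken together with the attempts on its test states, are independent. By Lemma~\ref{lem:count} and Markov's inequality, this has probability at most $2^{-k}$, conditioned on everything before the call. The total probability of failure is at most $(1+nkT)2^{-k}\le\frac14$.

It remains to use finitely many bits. Write $\xi_v=\alpha_v(1+U)$ with $U$ uniform in $[0,1]$. The procedure draws polynomially many such numbers $U$, say $J$, and makes polynomially many comparisons. Once the outcomes of the earlier comparisons are fixed, each comparison tests the sign of a rational function of these numbers. In \eqref{eq:edge}, $\beta$ is affine in $p$ and $\sigma$ is linear in $\xi$. Hence passing to a test state raises the degree of the numerators and of the common denominator of $p$ by at most one. By Cramer's rule, all tested functions then have numerators and denominators of degree at most $d=O(n)$. Over all possible outcomes, there are $2^{\mathrm{poly}}$ such polynomials.

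Now round the numbers $U$ down to $m$ bits, one after the other. A polynomial that is not identically zero is almost surely nonzero at the start. Its sign can only change for the first time if the current number is within $2^{-m}$ of one of at most $d$ roots, which are determined by the other numbers. So its sign changes with probability at most $2Jd\,2^{-m}$. For a polynomially large $m$, no comparison changes with probability at least $\frac34$. Note that $T$ and $k$ do not depend on $m$.

After rounding, each level of the recursion adds polynomially many bits to the common denominator of $p$, so all numbers have polynomial size. If a run meets a degenerate vertex with $t>0$, we report failure, and we verify every output before giving it.
\end{proof}

\subsection{Learning the weights}\label{sec:weights}

A steep default shows that the weights were badly chosen: the bailout of $v$ was too small compared to the effect that the bailout of $u$ has on $v$. We use this information to correct them.

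\begin{proof}[Proof of Theorem~\ref{th:main}]
For all distinct $u,v\in N$, we maintain a number $g_{vu}$, which is initially $0$. Whenever it is positive, we also store a witness of yield $g_{vu}$ for $(v,u)$. We repeat the following.

Give the arc $(v,u)$ the value $g_{vu}/K$. If the product of the values along some cycle exceeds $1$, output this ring; this is case (iii). Otherwise, let $\alpha_v\ge1$ be the largest product along a walk that starts at $v$, including the empty walk. Then
\[
g_{vu}\,\alpha_u\le K\alpha_v\qquad\text{for all }u\ne v.
\]
The multiplicative version of the Bellman--Ford algorithm finds the cycle or the weights in polynomial time.

Next, run \textsc{Solve}$(0)$ until it does not fail, which takes at most two tries in expectation. A solution or an ambiguous state gives case (i) or (ii). A steep default gives a witness for some pair $(v,u)$ with yield
\[
G_{vu}>2K\alpha_v/\alpha_u\ge2g_{vu}.
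\]
In this case we set $g_{vu}:=G_{vu}$ and repeat.

Every positive $G_{vu}$ is a ratio of two integers between $1$ and $\Delta$. Hence each pair is updated at most $2\log_2\Delta+1$ times, and the weights always have polynomial size.
\end{proof}

\section{Limits of the connection}

Finally, we discuss the dependence on $K$ and the role of proportional payments.

\subsection{Exponentially large returns}

A square matrix $M$ is a \emph{P-matrix} if all its principal minors are positive. In this case, for every vector $d$ there is exactly one $z\ge0$ with $d+Mz\ge0$ and $z\cdot(d+Mz)=0$ \cite{CPS}. Finding this $z$ in polynomial time is a long-standing open problem \cite{FGMS}.

\begin{theorem}
If Corollary~\ref{cor:main} holds with a running time polynomial in the size of the system and $\log K^*$, then all P-matrix LCPs can be solved in expected polynomial time.
\end{theorem}

\begin{proof}
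Let $M$ and $d$ be integral. Let $B=|M|+\gamma I$, where $|M|$ is taken entrywise, and define
\[
A=\begin{pmatrix}I&I\\ B&M+B\end{pmatrix}\ge0,\qquad b=\eta\begin{pmatrix}-R\one\\ d-RB\one\end{pmatrix}.
\]
Consider the principal minor of $A$ with index sets $J_1$ and $J_2$ in the two blocks. By taking a Schur complement, it equals the determinant of the $J_2\times J_2$ matrix whose columns in $J_1\cap J_2$ come from $M$, and whose other columns come from $M+B$. This is a polynomial in $\gamma$, and its leading coefficient is the principal minor of $M$ on $J_1\cap J_2$, which is at least $1$. Hence $A$ is a P-matrix for a suitable $\gamma$ with polynomially many bits.

Choose $R$ with polynomially many bits so that $b<0$ and $R$ exceeds all entries of the solution $z$. Choose $\eta>0$ so that $b_v\ge-A_{vv}$ for all $v$. Now let bank $v$ have external assets $A_{vv}+b_v$, a debt of $A_{vv}$ to a sink, and a CDS of weight $A_{vu}$ on each $u\ne v$ from a safe bank. This funded system has exactly the data $A$ and $b$, and its only solution is $x=\eta\,(R\one-z,\ z)$.

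Every state has a unique solution, so the returns are finite by Theorem~\ref{th:ambiguity}. On each affine piece, the derivative of $Q_v$ in $y_u$ for fragile $u\ne v$ is either $0$ or, up to sign, a ratio of two minors of $A$. Thus $\log K^*$ is polynomially bounded.
\end{proof}

\subsection{Payments with priorities}\label{sec:prio}

In the priority model of \cite{PW}, every contract belongs to a priority class. A bank pays its classes in order, and proportionally within each class. Its recovery rate is still $\min(1,a_v/l_v)$, and a solution always exists \cite{PW}. Two classes, which we call \emph{senior} and \emph{junior}, already separate incentives from complexity.

\begin{theorem}
With two priority classes, finding a solution is PPAD-hard even for funded systems that have a donation-proof clearing rule.
\end{theorem}

More precisely, our systems have a single CDS debtor, all their CDSs are covered, and under the rule no set of banks gains more from a donation than its amount. The hard instance is hidden in the senior payments. As soon as one of the banks involved has a payoff to gain, its junior payments saturate all senior debts, and the system becomes monotone.

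\begin{proof}
There is a constant $\epsilon_0\in(0,1)$ for which the following problem is PPAD-hard. Given a nonnegative rational $m\times m$ matrix $(\delta_{ij})$ with zero diagonal, find $z\in[0,1]^m$ such that
\[
\Big|z_i-\min\Big(1,\sum_j\delta_{ij}(1-z_j)\Big)\Big|\le\epsilon_0\qquad\text{for all }i.
\]
This is the form of the gadgets in \cite[Section 3]{DHK}, with their weights rounded. We may assume that $m\ge2$. Let $\bar\delta=2\sum_{i,j}\delta_{ij}$, take an integer $M\ge\max(4m,(2\bar\delta+2)/\epsilon_0)$, and set $J=M^2$ and $H=M^3$.

For each $i$, we create a pair of \emph{gate banks} $g_i,h_i$ without external assets. There is one more bank $s$, with $e_s=\bar\delta$. Each gate bank has senior debts of $H$ to its partner and $1$ to $s$. It also has junior debts of total weight $J$: a debt of $M$ to each gate bank in the other pairs, and the rest, which is at least $J/2$, to $s$. Its liabilities are thus $l=H+1+J$. Finally, $s$ writes a CDS of weight $2\delta_{ij}\le M$ to $g_i$ in reference to $g_j$. The system is funded and its CDSs are covered.

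In a solution, let $\phi_v$ be the fraction of its senior debts that gate bank $v$ pays, and let $\psi_v\in[0,J]$ be its total junior payment.

\emph{Hardness.} Without donations, the gate banks receive at most $\bar\delta$ from $s$, and at least half of their junior payments go to $s$. Hence $\sum_v\psi_v\le2\bar\delta<J$. So every gate bank is in default, and has $a_v=(H+1)\phi_v+\psi_v$. It receives junior payments of $\eta_v\le2\bar\delta/M<1$.

Consider the pair $g=g_i$, $h=h_i$. We have $a_h=H\phi_g+\eta_h<H+1$, so $\psi_h=0$ and $|\phi_h-\phi_g|\le1/H$. Adding the balances of the two banks gives
\[
\phi_g+\phi_h+\psi_g=2\sum_j\delta_{ij}(1-r_{g_j})+\eta_g+\eta_h .
\]
Since $\psi_g>0$ implies $\phi_g=1$, we have $\phi_g=\min(1,\phi_g+\psi_g/2)$. Also, $|r_g-\phi_g|\le J/l\le1/M$. Thus $z_i=r_{g_i}$ solves the problem above, with an error of at most $(2\bar\delta+2)/M\le\epsilon_0$.

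\emph{The rule.} Fix a state $y$, and call a solution \emph{saturated} if $\phi_v=1$ for all gate banks. In a saturated solution $1-r_u=(J-\psi_u)/l$, so the amount that $v$ has left after its senior payments is
\[
f_v(\psi)=y_v-1+\sum_{u\text{ in other pairs}}\Big(\frac{\psi_u}{M}+C_{vu}\,\frac{J-\psi_u}{l}\Big).
\]
The coefficients of each $\psi_u$ in these functions are nonnegative, and they sum to at most $\frac12$. Hence $f$, truncated to $[0,J]$, is a monotone contraction in the $\ell_1$-norm. It has a unique fixed point $\psi(y)$, which is nondecreasing in $y$, and every saturated solution has the junior payments $\psi(y)$. Let $Q_v(y)=\max(f_v(\psi(y))-J,0)$.

Suppose that $\psi_u(y)=J$ for some $u$. Then $f_v\ge M-1$ in all other pairs, and so $f_v\ge-1+(2m-2)(M-1)/M\ge0$ for the partner of $u$. As $f\ge0$ everywhere, $\psi(y)$ describes a saturated solution with payoffs $Q_v(y)$. The rule selects this solution.

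Otherwise, all $Q_v(y)$ are $0$, and the rule selects any solution. We claim that every gate bank has payoff $0$ in it. If not, some $u$ has $\psi_u=J$. In any other pair, the bank $v$ with the smaller $\phi_v$ then has $a_v\ge H\phi_v+M>(H+1)\phi_v$, which forces $\phi_v=1$. Both banks of the pair thus pay their senior debts in full, and at least $M-1$ on their junior debts. The partner of $u$ then receives at least $H+1$. So the solution is saturated, and $\psi_u(y)=J$, a contradiction.

In both cases, the gate banks have the payoffs $Q_v(y)$. Now consider a donation of $\epsilon$, and write $\partial$ for the change it causes. We have $\partial\psi_v\ge0$, $\partial Q_v\ge0$ and $\partial f_v\ge0$. Since $\psi_v+Q_v=\max(f_v,0)$,
\[
\sum_v(\partial\psi_v+\partial Q_v)\ \le\ \sum_v\partial f_v\ \le\ \epsilon+\sum_v\partial\psi_v .
\]
Hence the gate banks gain at most $\epsilon$ in total, and by the conservation of money, $s$ gains the rest. All gains are nonnegative and they sum to $\epsilon$, so no set of banks profits from the donation.
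\end{proof}

\end{document}
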